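# Locking of functional cost majorants for time-periodic parabolic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langer, Repin and Wolfmayr introduced a guaranteed majorant for the optimal cost of time-periodic parabolic control problems and suggested minimizing it directly. We determine how accurate this majorant can be for unconstrained distributed control of the heat equation on the unit cube in $\mathbb R^d$. States and controls have $N$ harmonics and degree $r$ on a Freudenthal mesh of size $h$, and the fluxes are arbitrary. If $r\le d$, or $r\le d+1$ for continuous controls, the majorant locks: for certain smooth, well-resolved targets its only minimizer is zero, whatever the cost parameter $\lambda$. For $\lambda\le1$, the worst-case efficiency index then has the exact order $1+(h^{4r/(r+1)}+(N+1)^{-2})/\lambda$. For all higher degrees, the exponent $4r/(r+1)$ is replaced by $4$. For linear elements and $d\ge2$, shape-regular adaptivity does not improve this order, and the majorant converges with at most first order for every nonzero target.

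## 1. Introduction

We study how accurately a functional majorant can certify the optimal cost of a time-periodic parabolic control problem. Such majorants were introduced for elliptic control problems by Gaevskaya, Hoppe and Repin [6, 7], see also [11, 14]. Langer, Repin and Wolfmayr [10] derived one for time-periodic problems discretized by the multiharmonic finite element method (MhFEM). They proved that its infimum over all states, controls and fluxes is the optimal cost. On this basis, they suggested minimizing it directly, and they proposed an adaptive method with a separate mesh for each Fourier mode.

Wolfmayr [15] added guaranteed minorants. The bounds are known to converge along limit dense sequences of subspaces, see [6] and [15, Remark 4]. For residual-based error bounds, the dependence on the cost parameter $\lambda$ is analyzed in [8]. We know of no earlier lower estimate for the overestimation that the cost majorant must incur on finite element spaces. The question is most pressing for small $\lambda$. For elliptic problems and linear elements, the optimal coupling with the mesh size is $\lambda=h^4$ [9], and one would like the majorant to remain efficient down to this scale.

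We settle the question for the heat equation on the unit cube, which includes the setting of the experiments in [10]. On Freudenthal meshes there is a critical polynomial degree. It equals $d+1$ for discontinuous controls and $d+2$ for continuous ones. Below it, there are targets of spatial frequency $h^{-r/(r+1)}$, far lower than $h^{-1}$, for which direct minimization returns exactly the zero control (Theorem 1). No choice of the flux prevents this, and neither does knowledge of the exact energy error of the state (Corollary 1).

We then prove matching upper and lower bounds for the worst-case efficiency index (Theorem 2). Given enough harmonics, it stays bounded precisely when $\lambda\gtrsim h^{4r/(r+1)}$ below the critical degree, and when $\lambda\gtrsim h^4$ from the critical degree on. The linear elements of [10] therefore need $\lambda^{-d/2}$ elements per mesh instead of $\lambda^{-d/4}$. For $d\ge2$, this remains true for shape-regular meshes adapted to the target and to each mode. On such meshes, first order is also the limit for every fixed nonzero target (Theorem 3).

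Several ingredients are classical. The link between locking and the lack of $C^1$ subspaces is known from elasticity [1]. Products of derivatives along mesh directions were used by de Boor and DeVore [3] to show that smooth bivariate splines of low degree cannot approximate. That a norm penalty produces the zero minimizer when a dual norm of the datum is small is familiar from total variation regularization [12]. We also use Verfürth's bubble function estimates [13] and box splines [4].

Section 2 recalls the problem and the majorant, and Section 3 introduces the discrete spaces. Locking is proved in Section 4 and the sharp estimates in Section 5. Section 6 gives an example with explicit constants.

## 2. The Optimal Control Problem and Its Cost Majorant

Let $\Omega=(0,1)^d$, $Q_T=\Omega\times(0,T)$, $\omega=2\pi/T$ and $A=\partial_t-\Delta$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q_T)$, and indicate other sets by a subscript. The norm $\|\cdot\|_{-1}$ is dual to $\|\nabla\cdot\|_\Omega$ on $H_0^1(\Omega)$. The Friedrichs constant is $C_F=1/(\pi\sqrt d)$.

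Let $W$ be the space of $T$-periodic functions in $H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)\cap H^1_0(\Omega))$. Every control $v\in L^2(Q_T)$ has a unique state $y(v)\in W$ with $Ay(v)=v$. Given $y_d\in L^2(Q_T)$ and $\lambda>0$, we minimize
$$
\mathcal J(y(v),v)=\tfrac12\|y(v)-y_d\|^2+\tfrac\lambda2\|v\|^2 .
$$
This is the problem of [10] with $\sigma=\nu=1$. We denote the optimal control, state and cost by $u$, $y$ and $\mathcal J^*$.

Let $\{\chi_j\}$ be the orthonormal basis of $L^2(Q_T)$ formed by products of $\cos(k_j\omega t)$ or $\sin(k_j\omega t)$ with the sine eigenfunctions of $-\Delta$. Denote the spatial eigenvalues by $\Lambda_j$ and put $a_j^2=\Lambda_j^2+k_j^2\omega^2$. For $w\in W$,
$$
\|Aw\|^2=\|A^*w\|^2=\|\partial_tw\|^2+\|\nabla^2w\|^2=\sum_ja_j^2\langle w,\chi_j\rangle^2. \tag{1}
$$
The optimality condition is $y_d=y+\lambda A^*Ay$. Equivalently, the adjoint state $p=-\lambda u\in W$ satisfies $A^*p=y-y_d$. Writing $y=\sum c_j\chi_j$, we get
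$$
2\mathcal J^*=\sum_j\lambda a_j^2(1+\lambda a_j^2)c_j^2,\qquad
\mathcal J(w,Aw)-\mathcal J^*=\frac12\sum_j(1+\lambda a_j^2)\langle w-y,\chi_j\rangle^2 . \tag{2}
$$
If $0\ne y_d\in W$, minimizing over states that are multiples of $y_d$ gives
$$
\frac{\|y_d\|^2}{2\mathcal J^*}\ge1+\frac{\|y_d\|^2}{\lambda\|Ay_d\|^2}. \tag{3}
$$

For $k\ge0$, let $w_k=w_k^c\cos(k\omega t)+w_k^s\sin(k\omega t)$ denote the $k$-th mode of a function $w$. The problem decouples, and $\mathcal J^*=\sum_k\mathcal J_k^*$.

Consider a periodic $\eta\in H^1(Q_T)$ vanishing on $\partial\Omega\times(0,T)$, a flux $\tau\in L^2(0,T;H(\operatorname{div},\Omega))$ and a control $v$. Put
$$
R_k=\sqrt2\,C_F\big(C_F\|\partial_t\eta_k-\operatorname{div}\tau_k-v_k\|+\|\tau_k-\nabla\eta_k\|\big).
$$
The majorant of [10, Section 5] contains parameters coming from Young's inequality. Taking the infimum over them, separately for each mode, gives its smallest version
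$$
\mathcal J^\oplus(\eta,\tau,v)=\sum_{k\ge0}\mathcal J_k^\oplus,\qquad
\mathcal J_k^\oplus=\tfrac12\big(\|\eta_k-y_{d,k}\|+R_k\big)^2+\tfrac\lambda2\|v_k\|^2 . \tag{4}
$$
By [10], $\mathcal J^*\le\mathcal J(y(v),v)\le\mathcal J^\oplus(\eta,\tau,v)$. Integration by parts and the Friedrichs inequality show that, for every flux,
$$
\varrho_k:=C_F\Big(\int_0^T\|A\eta_k-v_k\|_{-1}^2\,dt\Big)^{1/2}\le \frac{R_k}{\sqrt2}. \tag{5}
$$

## 3. Multiharmonic Finite Element Spaces

On a conforming simplicial mesh, let $V_h\subset H_0^1(\Omega)$ be the Lagrange space of degree $r\ge1$. The control space $U_h$ consists of the piecewise polynomials of degree at most $r$, without boundary conditions. We put $s=1$ if they may be discontinuous, and $s=2$ if they are required to be continuous. In both cases $V_h\subset U_h$.

We consider two settings.

**(U)** All modes use the Freudenthal mesh of size $h=1/m$, $m\in\mathbb N$. With the convention $x_0=0$, it is cut out by the hyperplanes $x_i-x_j\in h\mathbb Z$, $0\le i<j\le d$. For $d=2$, this is the square grid with parallel diagonals.

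**(G)** Here $d\ge2$ and $r=s=1$. Each mode may use any mesh with at most $n$ elements that satisfies a fixed shape-regularity bound. This bound admits the Freudenthal meshes, and $n\ge d!$. We put $h=n^{-1/d}$.

A discretization is called *subcritical* if $r<d+s$. This always holds in setting (G).

A triple $(\eta,\tau,v)$ is *admissible* if $\eta$ and $v$ contain only the modes $0,\dots,N$, with coefficients in $V_h$ and $U_h$, respectively. The flux is unrestricted. Let $\mathcal J_{Nh}^\oplus$ be the infimum of (4) over all admissible triples, and in setting (G) also over all meshes. The worst-case efficiency index is
$$
I_{\rm eff}=\sup_{0\ne y_d\in L^2(Q_T)}\mathcal J_{Nh}^\oplus/\mathcal J^* .
$$
The MhFE solution with any reconstructed flux is admissible. Hence, lower bounds for $\mathcal J^\oplus_{Nh}$ also apply to the *a posteriori* use of the majorant.

Constants, including those hidden in $\lesssim$ and $\simeq$, depend only on $d$, $r$, $T$ and the shape-regularity bound unless stated otherwise. We use standard inverse and approximation estimates freely [5].

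For an interior face $F$, let $n_F$ be a unit normal, $[\cdot]$ the jump in the direction $n_F$, and $h_F$ the diameter of an adjacent element. For $\eta\in V_h$, define
$$
|\eta|_J^2=\sum_F\sum_{i=1}^sh_F^{2i-1}\big\|[\partial_{n_F}^i\eta]\big\|_F^2 .
$$

**Lemma 1.** *For all $\eta\in V_h$ and $g\in U_h$, we have $|\eta|_J\lesssim\|\Delta\eta+g\|_{-1}$.*

*Proof.* The efficiency estimate for the residual estimator [13, Chapter 1] reads
$$
\sum_Kh_K^2\|\Delta\eta+g\|_K^2+\sum_Fh_F\big\|[\partial_{n_F}\eta]\big\|_F^2\lesssim\|\Delta\eta+g\|_{-1}^2 ,
$$
where $K$ runs over the elements. It is obtained by testing with element and face bubbles and needs no Galerkin orthogonality. There is no oscillation term, because $g$ is piecewise polynomial. This proves the case $s=1$.

If $s=2$, then $g$ and the tangential derivatives of $\eta$ do not jump across $F$. Therefore $[\partial_{n_F}^2\eta]=[\Delta\eta+g]$. The inverse trace inequality bounds $h_F^3\|[\Delta\eta+g]\|_F^2$ by a multiple of the two adjacent element terms. ∎

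## 4. Locking of the Cost Majorant

The central observation is that, below the critical degree, the jumps alone control a derivative of order $r+1$.

**Lemma 2.** *For a subcritical discretization, there is a homogeneous constant-coefficient differential operator $D$ of order $r+1$, independent of the mesh, such that*
$$
|\langle\eta,D\phi\rangle_\Omega|\lesssim h^{-r}|\eta|_J\sum_{j=0}^{r-1}h^j\|\nabla^j\phi\|_{L^\infty(\Omega)}
\qquad\forall\,\eta\in V_h,\ \phi\in C_c^\infty(\Omega). \tag{6}
$$
*Its symbol does not vanish at $\mathbf 1=(1,\dots,1)$.*

*Proof.* In setting (G), take $D=\Delta$. Since $\eta$ is piecewise affine,
$$
|\langle\eta,\Delta\phi\rangle_\Omega|=\Big|\sum_F\int_F[\partial_{n_F}\eta]\,\phi\Big|
\le|\eta|_J\,\|\phi\|_{L^\infty}\Big(\sum_F\frac{|F|}{h_F}\Big)^{1/2}.
$$
Shape regularity and Hölder's inequality give $\sum_F|F|/h_F\lesssim\sum_K|K|^{1-2/d}\le n^{2/d}=h^{-2}$.

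In setting (U), let $e_1,\dots,e_d$ be the unit vectors and $e_0=-\mathbf 1$. The linear form $x_i-x_j$ equals $1$ at $e_i$, $-1$ at $e_j$, and $0$ at the other $e_l$. Thus exactly two of $e_0,\dots,e_d$ are transversal to any face.

Let $b_0,\dots,b_r$ be the first $r+1$ members of the list $e_1,\dots,e_d,e_0,e_1$. Since $r+1\le d+s$, at most $s+1$ of them, counted with multiplicity, are transversal to any face. Put $D=\partial_{b_0}\cdots\partial_{b_r}$. Its symbol does not vanish at $\mathbf 1$, because $b_j\cdot\mathbf 1\neq0$ for all $j$.

Define $\eta^{(j)}=\partial_{b_0}\cdots\partial_{b_{j-1}}\eta$ elementwise and $\phi^{(j)}=\partial_{b_j}\cdots\partial_{b_r}\phi$, where empty products are the identity. Integration by parts yields
$$
\langle\eta^{(j)},\phi^{(j)}\rangle_\Omega=-\langle\eta^{(j+1)},\phi^{(j+1)}\rangle_\Omega-\sum_F(b_j\cdot n_F)\int_F[\eta^{(j)}]\,\phi^{(j+1)},\qquad 0\le j\le r .
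$$
We have $\eta^{(r+1)}=0$ and $[\eta^{(0)}]=0$. So it suffices to estimate the face sums for $1\le j\le r$.

If $b_j\cdot n_F\ne0$, then at most $s$ of $b_0,\dots,b_{j-1}$ are transversal to $F$. Consequently, $[\eta^{(j)}]$ is a combination of tangential derivatives of order $j-i$ of the polynomials $[\partial_{n_F}^i\eta]$, $1\le i\le\min\{s,j\}$. By the inverse inequality on $F$,
$$
\|[\eta^{(j)}]\|_F\lesssim h^{1/2-j}\sum_{i=1}^sh^{i-1/2}\|[\partial^i_{n_F}\eta]\|_F .
$$
Since $\sum_F|F|\lesssim h^{-1}$, the $j$-th face sum is at most $Ch^{-j}|\eta|_J\|\nabla^{r-j}\phi\|_{L^\infty}$ in modulus. Summation gives (6). ∎

For an admissible triple, we apply Lemma 1 at each time to $\eta_k$ and $v_k-\partial_t\eta_k\in U_h$. Together with (6), this gives
$$
|\langle\eta_k,g\,D\phi\rangle|\lesssim h^{-r}\varrho_k\,\|g\|_{(0,T)}\sum_{j=0}^{r-1}h^j\|\nabla^j\phi\|_{L^\infty}\qquad\forall\,g\in L^2(0,T). \tag{7}
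$$

Fix $0\ne\varphi\in C_c^\infty(\Omega)$ once and for all, and define the wave packets
$$
f_\xi=D\big(\xi^{-r-1}\varphi(x)\cos(\xi\,\mathbf 1\cdot x)\big).
$$
For $j=0,1,2$, the function $\xi^{-2j}\Delta^jf_\xi$ is a fixed nonzero multiple of $\varphi\cos(\xi\mathbf 1\cdot x)$ or $\varphi\sin(\xi\mathbf 1\cdot x)$, up to $O(\xi^{-1})$. Hence, there is a constant $\xi_0\ge1$ with
$$
\|\Delta^jf_\xi\|_\Omega\simeq\xi^{2j}\qquad(j=0,1,2,\ \ \xi\ge\xi_0). \tag{8}
$$

We introduce the frequency
$$
\xi_h=h^{-r/(r+1)}.
$$
Note that $h^{-r}\xi^{-r-1}\sum_{j<r}(h\xi)^j\lesssim h^{-r}\xi^{-r-1}+h^{-1}\xi^{-2}$ and $h^{-1}\le\xi_h^2$. For $\xi\geq\xi_0$, (7) and (8) therefore imply
$$
|\langle\eta_k,gf_\xi\rangle|\le L(\xi)\,\|gf_\xi\|\,\varrho_k,\qquad
L(\xi)=C\big((\xi_h/\xi)^{r+1}+(\xi_h/\xi)^2\big). \tag{9}
$$
This leads to our first result.

**Theorem 1.** *Let the discretization be subcritical. There is a constant $C_0$ such that, for every target $y_d=g(t)f_\xi(x)$ with $g\in L^2(0,T)$ and $\xi\ge C_0h^{-r/(r+1)}$, all admissible triples satisfy*
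$$
\mathcal J^\oplus(\eta,\tau,v)\ge\tfrac12\|y_d\|^2+\tfrac\lambda2\|v\|^2 .
$$
*For all $\lambda>0$ and $N\geq0$, the only admissible minimizer is $(0,0,0)$.*

*Proof.* Choose $C_0\ge\xi_0$ such that $L(\xi)\le1$ for $\xi\ge C_0\xi_h$. We have $y_{d,k}=g_kf_\xi$ and
$$
\|y_{d,k}\|^2=\langle y_{d,k}-\eta_k,y_{d,k}\rangle+\langle\eta_k,y_{d,k}\rangle .
$$
Hence, (9) yields
$$
\|y_{d,k}\|\le\|\eta_k-y_{d,k}\|+\varrho_k . \tag{10}
$$
By (5),
$$
\mathcal J_k^\oplus\ge\tfrac12\big(\|y_{d,k}\|+(1-2^{-1/2})R_k\big)^2+\tfrac\lambda2\|v_k\|^2 .
$$
Summation proves the inequality. The zero triple has the value $\frac12\|y_d\|^2$, so every minimizer has $v=0$ and $R_k=0$ for all $k$. Then $A\eta=0$, whence $\eta=0$ and $\tau=\nabla\eta=0$. ∎

For $\xi=C_0\xi_h$, a uniform mesh has of the order of $h^{-1/(r+1)}$ cells per wavelength. The locked targets are thus better and better resolved as $h\to0$.

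The majorant (4) is derived from an estimate of the state error in the seminorm
$$
|w|_{1,\frac12}^2=\|\nabla w\|^2+\sum_kk\omega\|w_k\|^2 .
$$
Sharpening that estimate cannot remove the locking.

**Corollary 1.** *Let $\Phi:[0,\infty)^3\to\mathbb R$ be any function such that*
$$
\mathcal J(y(v),v)\le\Phi\big(\|\eta-y_d\|,\ |y(v)-\eta|_{1,\frac12},\ \|v\|\big)
$$
*for all $y_d$, $\eta$ and $v$ as in Section 2. In the situation of Theorem 1 with $g=1$, the right-hand side is at least $\frac12\|y_d\|^2+\frac\lambda2\|v\|^2$ for all admissible $\eta$ and $v$.*

*Proof.* Let $\chi$ be the time-independent basis function with the lowest eigenvalue, so that $|\chi|_{1,\frac12}=1/C_F$. For $a,e,b\ge0$, the choice $v=b\chi$, $\eta=y(v)-C_Fe\chi$, $y_d=\eta-a\chi$ shows that
$$
\Phi(a,e,b)\ge\tfrac12(a+C_Fe)^2+\tfrac\lambda2b^2 .
$$
Now use (10) with $k=0$, together with $\varrho_0=C_F\|\nabla(y(v)-\eta)_0\|\le C_F|y(v)-\eta|_{1,\frac12}$. ∎

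## 5. Sharp Estimates for the Efficiency Index

We need two further lemmas. The first shows that the majorant grows linearly with the residual.

**Lemma 3.** *Let $(\eta,\tau,v)$ be any triple as in Section 2. Suppose that, for some mode $k$, some $L\ge0$ and some $z$ with $\|z\|=1$, we have $|\langle\eta_k,z\rangle|\le LR_k$ and $\delta:=\langle y_k,z\rangle>0$. Then*
$$
\mathcal J^\oplus(\eta,\tau,v)-\mathcal J^*\ge\frac\delta8\min\Big\{\delta,\ \frac{\|y_k-y_{d,k}\|}{1+L}\Big\}.
$$

*Proof.* Consider any mode and omit its index. Expanding at $(y,u)$ and using $A^*p=y-y_d$ and $p=-\lambda u$, we obtain
$$
\tfrac12\|\eta-y_d\|^2+\tfrac\lambda2\|v\|^2=\mathcal J^*+\tfrac12\|\eta-y\|^2+\tfrac\lambda2\|v-u\|^2+\langle A\eta-v,p\rangle .
$$
By periodicity, $\|\nabla p\|^2=\langle y-y_d,p\rangle$, so $\|\nabla p\|\le C_F\|y-y_d\|$. In view of (5), the last term above is at least $-2^{-1/2}\|y-y_d\|R$. The remaining part of the majorant satisfies
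$$
R\|\eta-y_d\|+\tfrac12R^2\ge R\|y-y_d\|-R\|\eta-y\|+\tfrac12R^2 .
$$
Since $1-2^{-1/2}>\frac14$, every mode obeys
$$
\mathcal J_k^\oplus-\mathcal J_k^*\ge\tfrac12\big(\|\eta_k-y_k\|-R_k\big)^2+\tfrac14\|y_k-y_{d,k}\|R_k\ge0 .
$$
For the mode in the hypothesis, $\delta\le(\|\eta_k-y_k\|-R_k)+(1+L)R_k$. One of these two summands is at least $\delta/2$, and the assertion follows. ∎

The second lemma shows that, from the critical degree on, $V_h$ contains enough smooth functions. The boundary condition is met by oblique reflections that preserve the mesh.

**Lemma 4.** *In setting (U), let $r\ge d+s$. There is a linear operator $\Pi_h:L^2(\Omega)\to V_h\cap C^s(\overline\Omega)$ with $\|\Pi_hw\|_\Omega\lesssim\|w\|_\Omega$ and*
$$
h^{-2}\|w-\Pi_hw\|_\Omega+\|\nabla^2\Pi_hw\|_\Omega\lesssim\|\nabla^2w\|_\Omega\qquad\forall\,w\in H^2(\Omega)\cap H_0^1(\Omega).
$$

*Proof.* If $m<6$, take $\Pi_h=0$. Otherwise, rescale to $h=1$ and $\Omega=(0,m)^d$.

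*Step 1: a symmetric spline.* Let $B(t)=\max\{0,1-|t|\}$. Let $B_1$ be half the characteristic function of $[-1,1]$, and let $B_2=B$. Define
$$
\widetilde M(x)=\int_{\mathbb R}B_s(t)\prod_{i=1}^dB(x_i+t)\,dt .
$$
When $x$ varies in an open simplex of the Freudenthal mesh of $\mathbb R^d$, the break points $t\in\mathbb Z-x_i$, $0\le i\le d$, keep their order. Between them, the integrand is a polynomial of degree at most $d+s-1$ in $(x,t)$. So $\widetilde M$ is piecewise polynomial of degree at most $d+s$.

The factors depending on $x$ are Lipschitz and piecewise $C^1$. Differentiation under the integral and dominated convergence give $\widetilde M\in C^1$. For $s=2$, substitute $t\mapsto t-x_i$ in the integral for $\partial_i\widetilde M$. The discontinuous factor becomes $B'(t)$, and the same argument gives $\widetilde M\in C^2$.

The support of $\widetilde M$ lies in $\{|x_i-x_j|\le2,\ 0\le i,j\le d\}$. For affine $\ell$,
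$$
\sum_{\alpha\in\mathbb Z^d}\ell(\alpha)\widetilde M(x-\alpha)=\int_{\mathbb R} B_s(t)\,\ell(x+t\mathbf 1)\,dt=\ell(x). \tag{11}
$$

The linear maps that permute $e_0,\dots,e_d$ form a finite group. They preserve $\mathbb Z^d$ and permute the forms $x_i-x_j$. The average $M$ of $\widetilde M$ over this group therefore has all the above properties. In particular, it vanishes outside $(-2,2)^d$. Put $q_i=e_i-e_0$, which has $i$-th coordinate $2$ and all other coordinates $1$. The exchange of $e_0$ and $e_i$ is the map $x\mapsto x-x_iq_i$, so
$$
M(x)=M(x-x_iq_i),\qquad1\le i\le d. \tag{12}
$$

*Step 2: the operator.* Write $M_\alpha=M(\cdot-\alpha)$. Let $\mathcal A$ be the set of $\alpha\in\{1,\dots,m-1\}^d$ with at most one coordinate outside $[3,m-3]$. For $\alpha\in\mathcal A$, put
$$
\psi_\alpha=\begin{cases}M_\alpha-M_{\alpha-q_i}&\text{if }\alpha_i=1\text{ for some }i,\\ M_\alpha-M_{\alpha+q_i}&\text{if }\alpha_i=m-1\text{ for some }i,\\ M_\alpha&\text{otherwise.}\end{cases}
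$$
In the first two cases, (12) shows that $\psi_\alpha$ vanishes on $x_i=0$ and $x_i=m$, respectively. On all other faces of $\Omega$, and in the third case, it vanishes because of the size of the supports. Hence $\psi_\alpha\in V_h\cap C^s(\overline\Omega)$.

Define $\Pi_hw=\sum_{\alpha\in\mathcal A}\bar w_\alpha\psi_\alpha$, where $\bar w_\alpha$ is the mean of $w$ over the unit cube centered at $\alpha$. For a unit grid cube $Z\subset\Omega$, let $\widehat Z=\{x\in\Omega:\operatorname{dist}_\infty(x,Z)<6\}$. Only indices at distance less than $4$ from $Z$ contribute on $Z$. Thus
$$
\|\Pi_hw\|_{H^2(Z)}\lesssim\|w\|_{\widehat Z}, \tag{13}
$$
which gives the $L^2$ stability.

*Step 3: approximation.* Let $\mathcal P_Z$ be the space of affine functions vanishing on $\partial\widehat Z\cap\partial\Omega$. We claim that $\Pi_h\ell=\ell$ on $Z$ for $\ell\in\mathcal P_Z$.

If $\widehat Z$ touches no face of $\Omega$, this is (11) for $M$. If it touches two or more faces, then $\mathcal P_Z=\{0\}$. Suppose it touches exactly one, say $x_i=0$, so that $\ell=cx_i$. In (11) for $M$, only indices with $\alpha_i\ge-1$ contribute on $Z$, and those with $\alpha_i=0$ have coefficient zero. An index with $\alpha_i=1$ has coefficient $c$, and its partner $\alpha-q_i$ has coefficient $-c$. Together they give $c\psi_\alpha$. All indices with $\alpha_i\ge1$ that occur belong to $\mathcal A$, since the other faces are at distance at least $7$ from $Z$. The face $x_i=m$ is treated in the same way, and the claim is proved.

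Consider the functions in $H^2(\widehat Z)$ that vanish on $\partial\widehat Z\cap\partial\Omega$. On this space, the kernel of $\nabla^2$ is $\mathcal P_Z$, so the usual compactness argument gives
$$
\inf_{\ell\in\mathcal P_Z}\|w-\ell\|_{\widehat Z}\lesssim\|\nabla^2w\|_{\widehat Z}.
$$
The constant is uniform, because only finitely many configurations occur up to translation. Applying (13) to $w-\ell$ yields $\|w-\Pi_hw\|_Z+\|\nabla^2\Pi_hw\|_Z\lesssim\|\nabla^2w\|_{\widehat Z}$. It remains to sum over $Z$ and scale back. ∎

We can now determine the efficiency index in all three parameters.

**Theorem 2.** *Let $0<\lambda\le1$ and*
$$
\theta=\frac{h^{4r/(r+1)}}\lambda,\qquad\theta_N=\frac1{\lambda(N+1)^2},\qquad\gamma=\min\Big\{1,\frac{r+1}4\Big\}.
$$

*(a) In setting (G), and in setting (U) with $r<d+s$,*
$$
I_{\rm eff}-1\simeq\theta^\gamma+\theta+\theta_N .
$$

*(b) In setting (U) with $r\ge d+s$,*
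$$
I_{\rm eff}\simeq1+h^4/\lambda+\theta_N .
$$

*Proof. Lower bounds.* Let $y_d$ be a basis function with mode $N+1$ and the lowest spatial eigenvalue. Then $\mathcal J^\oplus_{Nh}=\frac12\|y_d\|^2$, and (3) gives $I_{\rm eff}-1\gtrsim\theta_N$ in both cases.

For (b), the span of the first $\dim V_h+1\lesssim h^{-d}$ Dirichlet eigenfunctions contains a function $f\ne0$ orthogonal to $V_h$. It satisfies $\|\Delta f\|_\Omega\lesssim h^{-2}\|f\|_\Omega$. For $y_d=f$, we again have $\mathcal J_{Nh}^\oplus=\frac12\|y_d\|^2$, and (3) gives $I_{\rm eff}-1\gtrsim h^4/\lambda$.

For (a), take $y_d=f_\xi$ with $\xi=C_0\xi_h$. Theorem 1, (3) and (8) yield
$$
I_{\rm eff}-1\gtrsim(\lambda\xi_h^4)^{-1}=\theta .
$$
This also accounts for the term $\theta^\gamma$, unless $\theta<1$ and $r<3$. In that case, take $\xi=\xi_0\lambda^{-1/4}$ and $y_d=f_\xi+\lambda\Delta^2f_\xi$. The optimal state is $y=f_\xi$, and (8) shows that $\|y\|\simeq\|y-y_d\|\simeq\mathcal J^*\simeq1$. By (9) and (5), Lemma 3 applies to every admissible triple with $k=0$, $z=y/\|y\|$ and $L=L(\xi)$. Since $\xi_h/\xi\le\theta^{-1/4}$,
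$$
I_{\rm eff}-1\gtrsim(1+L(\xi))^{-1}\gtrsim\theta^{(r+1)/4}=\theta^\gamma .
$$

*Upper bound in (a).* In setting (G), we may use the Freudenthal mesh with $m=\lfloor(n/d!)^{1/d}\rfloor$. So it suffices to treat (U).

Let $S=\{j:k_j\le N,\ \Lambda_j\le\xi_h^2\}$ and $w=\sum_{j\in S}c_j\chi_j$. For $j\notin S$, we have $(\lambda a_j^2)^{-1}\lesssim\theta+\theta_N$. Hence, by (2),
$$
\mathcal J(w,Aw)\le\big(1+C(\theta+\theta_N)\big)\mathcal J^* . \tag{14}
$$

Put $E^2=h^{2r}\sum_{j\in S}\Lambda_j^{r+1}c_j^2$. We compare this sum termwise with the first sum in (2), using $a_j\ge\Lambda_j$ and $h^{2r}=(\lambda\theta)^{(r+1)/2}$. With $X=\lambda\Lambda_j^2$, we find
$$
\frac{E^2}{2\mathcal J^*}\le\theta^{(r+1)/2}\sup_{0<X\le1/\theta}\frac{X^{(r-1)/2}}{1+X}\le\min\{\theta^{2\gamma},\theta\}. \tag{15}
$$
Indeed, the last quotient is at most $1$ for $r\le3$, at most $X^{(r-3)/2}$ for $r\ge3$, and always at most $X^{(r-1)/2}$.

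Let $P_h$ be the $L^2(\Omega)$ projection onto $V_h$. Choose
$$
\eta=P_hw,\qquad v=P_hAw,\qquad\tau=\nabla z,
$$
where $z(t)\in H_0^1(\Omega)$ solves $\Delta z=P_h\Delta w$. This triple is admissible, and $\partial_t\eta-\operatorname{div}\tau-v=0$.

The functions $w$ and $\Delta w$ are finite sine sums. They vanish on $\partial\Omega$, and their $L^2(0,T;H^{r+1}(\Omega))$ norms are at most $Ch^{-r}E$ and $Ch^{-r}\xi_h^2E$, respectively. The standard estimates for $P_h$ in $H^1$ and $H^{-1}$ give
$$
\|w-\eta\|+\|\nabla(w-\eta)\|\lesssim E,\qquad
\|\nabla(z-w)\|=\Big(\int_0^T\|(1-P_h)\Delta w\|_{-1}^2dt\Big)^{1/2}\lesssim h^2\xi_h^2E\le E .
$$
Thus $\sum_kR_k^2\lesssim E^2$. Since $\|v\|\le\|Aw\|$, Minkowski's inequality implies
$$
\sqrt{\mathcal J^\oplus(\eta,\tau,v)}\le\sqrt{\mathcal J(w,Aw)}+CE .
$$
Inserting (14) and (15) and squaring, we obtain $I_{\rm eff}\le1+C(\theta^\gamma+\theta+\theta_N)$.

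*Upper bound in (b).* Choose $\eta=\Pi_h\sum_{k\le N}y_k$, $\tau=\nabla\eta$ and $v=A\eta$. Since $\eta$ is $C^s$ in space, this triple is admissible and all $R_k$ vanish. Lemma 4 and (1) give
$$
\|\eta-y\|\lesssim\big(h^2+(N+1)^{-1}\big)\|u\|,\qquad\|v\|\lesssim\|u\| .
$$
As $\|y-y_d\|^2+\lambda\|u\|^2=2\mathcal J^*$, it follows that $\mathcal J^\oplus(\eta,\tau,v)\lesssim(1+h^4/\lambda+\theta_N)\mathcal J^*$. ∎

**Remark 1.** In the upper bound of (a), the control lies in $V_h$, as it does in [10]. The flux may be replaced by its Raviart–Thomas interpolant of index $r$. This preserves the divergence and changes the flux by at most $C(E+h\|\Delta(z-w)\|)\lesssim E$. Hence, (a) also holds with these finite-dimensional spaces.

**Remark 2.** The loss in (a) is not caused by a lack of good discrete controls. In setting (U), with any $r\ge1$, take $v=P_h\sum_{k\le N}u_k$. By (1), the operator $(1-P_h)(A^*)^{-1}$ has norm $O(h^2)$ on $L^2(Q_T)$, and so has its adjoint. Therefore $\|y(v)-y\|\lesssim(h^2+(N+1)^{-1})\|u\|$, and
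$$
\mathcal J(y(v),v)\le\Big(1+C\sqrt{h^4/\lambda+\theta_N}\Big)^2\mathcal J^* .
$$
For example, let $r=1$, $\lambda=h^3$ and $\theta_N\to0$ as $h\to0$. Then $v$ is asymptotically optimal, uniformly in the target, whereas $I_{\rm eff}\simeq h^{-1}$.

So far, the targets have depended on $h$ or $\lambda$. Lemma 3 also limits the order of convergence for fixed data.

**Theorem 3.** *Let the discretization be subcritical. Fix $\lambda>0$ and $y_d$, and suppose that the optimal state satisfies $Dy\ne0$ as a distribution, with $D$ from the proof of Lemma 2. Then there is $c>0$, depending on $\lambda$ and $y_d$ but not on $h$ or $N$, such that*
$$
\mathcal J_{Nh}^\oplus-\mathcal J^*\ge c\,h^r .
$$
*The hypothesis holds for every $y_d\ne0$ in setting (G), and in setting (U) with $r<d$.*

*Proof.* There are $k$, $\phi\in C_c^\infty(\Omega)$ and $g\in L^2(0,T)$ with $\langle y_k,gD\phi\rangle>0$. In particular, $y_{d,k}-y_k=\lambda A^*Ay_k\ne0$. By (7) and (5), Lemma 3 applies with $z=gD\phi/\|gD\phi\|$ and $L=C(\phi)h^{-r}$. This proves the estimate.

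Now let $y_d\ne0$, so that $y\ne0$. In setting (G), $Dy=\Delta y\ne0$ by the boundary condition. In setting (U) with $r<d$, we have $D=\partial_1\cdots\partial_{r+1}$. Suppose that $Dy=0$. For every test function $\psi(x_2,\dots,x_d,t)$, the function
$$
x_1\mapsto\int y\,\partial_2\cdots\partial_{r+1}\psi\;dx_2\cdots dx_d\,dt
$$
belongs to $H_0^1(0,1)$ and has zero derivative, so it vanishes. Hence $\partial_2\cdots\partial_{r+1}y=0$. Repeating the argument gives $y=0$, a contradiction. ∎

**Remark 3.** The order $h^r$ is attained if $y_d$ is a finite combination of basis functions with modes at most $N$. For small $h$, we then have $w=y$ and $E=O(h^r)$ in the proof of Theorem 2.

**Remark 4.** By [15, Theorem 3],
$$
\tfrac12\|y(v)-y\|^2+\tfrac\lambda2\|v-u\|^2=\mathcal J(y(v),v)-\mathcal J^* .
$$
Every minorant $\mathcal J^\ominus\le\mathcal J^*$ thus yields the error bound $(\mathcal J^\oplus-\mathcal J^\ominus)^{1/2}$. By Theorem 3, in setting (G) this bound cannot decay faster than $n^{-1/(2d)}$ for any nonzero target, even with an exact minorant.

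## 6. An Explicit Example

Locking occurs for a discretization used in [10]: the $256\times256$ mesh of the unit square, with linear elements for the state and lowest-order Raviart–Thomas fluxes. The control may here be any function in $L^2(Q_T)$. Let
$$
f(x)=\sin(16\pi x_1)\sin(16\pi x_2),\qquad-\Delta f=\Lambda f,\qquad\Lambda=512\pi^2 .
$$
There are 32 cells per wavelength in each coordinate direction.

Fix a mode and a time, and put $q=\tau-\nabla\eta$. On a triangle $K$ with centroid $x_K$, we have $q=q_K+b(x-x_K)$ with a constant vector $q_K$ and $\operatorname{div}\tau=2b$. Since $\|x-x_K\|_K^2=|K|h^2/9$, it follows that $\|\operatorname{div}\tau\|_K\le6h^{-1}\|q\|_K$. Therefore
$$
\Lambda|\langle\eta,f\rangle_\Omega|=|\langle\operatorname{div}\tau,f\rangle_\Omega+\langle q,\nabla f\rangle_\Omega|\le\big(6h^{-1}+\sqrt\Lambda\big)\|q\|_\Omega\|f\|_\Omega .
$$
Here $h=1/256$ and $\sqrt2\,C_F=1/\pi$. For every target $y_d=g(t)f(x)$, we obtain
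$$
|\langle\eta_k,y_{d,k}\rangle|\le\Big(\frac3\pi+\frac{\sqrt2}{32}\Big)\|y_{d,k}\|R_k,\qquad\frac3\pi+\frac{\sqrt2}{32}<0.9992 .
$$
As in the proof of Theorem 1, the only minimizer is $(0,0,0)$ for every $\lambda>0$.

Take $g=1$ and $\lambda=10^{-9}$, which exceeds $4h^4$. By (3), the smallest value of the majorant is at least $1+(\lambda\Lambda^2)^{-1}>40$ times the optimal cost. The favorable indices reported in [10] were obtained with $\lambda\ge0.01$, for which $h^2/\lambda<0.002$ on this mesh.

## 7. Conclusions and Outlook

For the heat equation on the cube, we have determined the worst-case order of the cost majorant of [10] for every fixed polynomial degree on Freudenthal meshes. Provided that $N+1\gtrsim\lambda^{-1/2}$, the smallest order of $\lambda$ with a bounded efficiency index is as follows.

| $d+s$ | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r\ge5$ |
|---|---|---|---|---|---|
| 2 | $h^2$ | $h^4$ | $h^4$ | $h^4$ | $h^4$ |
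| 3 | $h^2$ | $h^{8/3}$ | $h^4$ | $h^4$ | $h^4$ |
| 4 | $h^2$ | $h^{8/3}$ | $h^3$ | $h^4$ | $h^4$ |
| 5 | $h^2$ | $h^{8/3}$ | $h^3$ | $h^{16/5}$ | $h^4$ |

Better fluxes or Young parameters cannot change this table. For $d\ge2$, shape-regular meshes adapted to each mode cannot change the column $r=1$. To certify the cost down to $\lambda\simeq h^4$ with linear elements, a bound must use more than the three quantities in Corollary 1. A natural addition is the pairing of the residual with the adjoint state, as in the dual-weighted residual method [2].

Our results concern the cost majorant, not the error majorants for the optimality system in [10]. We have also not treated unstructured meshes with $r\ge2$, where the smooth subspaces of $V_h$ depend on the geometry of the mesh.
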